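# The Inner Loop of Smoothed-SGDmax: A Tight Formula for the Generalization Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed-SGDmax was designed to remove the generalization error floor of adversarial training by descending on the Moreau envelope of the empirical risk. Its guarantee uses $n^2$ inner SGD steps per outer step, where $n$ is the sample size. What does the smoothing achieve with a given inner loop? We answer this question for convex Lipschitz losses. After $\mathcal O(\log n)$ epochs, the worst-case generalization gap is $\Theta(L^2(s/n+\Phi))$ for a broad class of stepsizes. Here $s$ is the training horizon and $\Phi$ is the output of an explicit scalar recursion. For the original stepsizes, with $N$ inner steps and smoothing parameter $p\ge 1/s$,
$$\Phi\asymp\sqrt{s\ln\min\{N,2+ps\}/(pN)}.$$
This improves the best known bound $s/\sqrt N$ and determines how many inner steps are necessary and sufficient. For a constant inner stepsize $c$, the floor is of order $L^2\sqrt{cs}$ however long the inner loop runs. No stepsize in the class gives a floor of smaller order than plain SGDmax with the same horizon and gradient budget.

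## 1 Introduction

Adversarially trained models overfit [5]. One proposed explanation is that the adversarial loss is non-smooth, so that the stability bound of SGD on this loss (SGDmax) contains a term independent of $n$ [3, 4, 6]. This term is called the error floor.

Xiao, Zhang, Luo and Ozdaglar [1] proposed Smoothed-SGDmax to remove it. Each of its $T$ rounds runs $N$ steps of SGD on $h(w;z)+\frac p2\|w-u\|^2$ and then moves the anchor $u$ toward $w$ with stepsize $\alpha$. Their analysis and its sequel [2] treat the inner loop as an error added to an exact proximal step. The errors accumulate to $T\alpha/\sqrt N$, and taking $N=n^2$ gives a gap of $\mathcal O(T\alpha/n)$.

Two changes are made at once here. The loss is smoothed, and the inner stepsize is driven down to $1/(pn^2)$. The distinction matters because [1] also interprets the inner loop as one epoch, uses piecewise constant stepsizes in its experiments, and obtains stochastic weight averaging (SWA) as the limit $p\to0$. This leads to our question:

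*What is the error floor of Smoothed-SGDmax for a given inner loop, and does the smoothing lower it?*

The floor can be computed by running the algorithm on the real line, with every gradient step of size $c$ replaced by $v\mapsto\sqrt{v^2+c^2}$. The output $\Phi$ gives an upper bound on uniform stability. We prove a matching lower bound on the generalization gap itself, so no other method of analysis can improve it. Table 1 lists the consequences.

**Table 1:** Worst-case generalization gap, omitting $L^2$ and universal constants. Here $q=pT\alpha$ and $N_{\rm eff}=N(2+q)/\ln\min\{N,2+q\}$. Our lower bounds assume $T,N\ge2$ and $TN\ge 2n\ln(2n)$.

| Inner stepsize | Upper bound | Lower bound |
|---|---|---|
| Harmonic, previous work [1, 2] | $s/n+s/\sqrt N$ | $s/n$ |
| Harmonic (Thm. 2.4) | $s/n+s/\sqrt{N_{\rm eff}}$ | matching |
| Constant $c$, with $q\ge1$ (Thm. 3.1) | $s/n+\sqrt{cs}$ | matching |
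| Any stationary regular schedule (Thm. 2.3) | $s/n+\Phi$ | matching |

We always have $\Phi\ge s/\sqrt{TN}$, with equality for plain SGDmax. In the worst case, therefore, the floor is removed by taking many small steps, and the smoothing gives no further gain.

Appendix B reviews related work, and Appendix C recalls the definitions.

## 2 The Error Floor of Smoothed-SGDmax

Throughout, $n\ge2$, the set $W$ is compact and convex with diameter $D_W$, and $h(\cdot;z)$ is convex with subgradients of norm at most $L$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

### 2.1 The Horizon and the Floor Recursion

Number the inner steps by $r=tN+k$, where $0\le t<T$ and $0\le k<N$. Starting from $w_0=u^0\in W$, Smoothed-SGDmax computes
$$
w_{r+1}=P_W\big((1-pc_r)w_r+pc_ru^t-c_rg_r\big),\qquad u^{t+1}=(1-\gamma_t)u^t+\gamma_tw_{(t+1)N},\tag{2.1}
$$
and returns $u^T$. Here $g_r$ is a subgradient at $w_r$ for a training example drawn uniformly with replacement, and $\gamma_t=\alpha_tp$. We assume $c_r>0$, $pc_r\le1$ and $\gamma_t\in[0,1]$. We treat $\gamma_t$ as a free parameter, so that $p=0$ is allowed.

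For a real input sequence $(\kappa_r)$, define its *response* by $y_0=\bar y^0=0$ and
$$
y_{r+1}=(1-pc_r)y_r+pc_r\bar y^t+c_r\kappa_r,\qquad \bar y^{t+1}=(1-\gamma_t)\bar y^t+\gamma_ty_{(t+1)N}.\tag{2.2}
$$
Then $\bar y^T=\sum_r\beta_r\kappa_r$ for certain coefficients $\beta_r\ge0$. The *horizon* $s=\sum_r\beta_r$ is the distance traveled under a constant unit gradient. It equals $\sum_t\alpha_t$ if each round starts with stepsize $1/p$.

The *floor recursion* is given by $\varphi_0=\bar\varphi^0=0$ and
$$
v_r=(1-pc_r)\varphi_r+pc_r\bar\varphi^t,\qquad \varphi_{r+1}=\sqrt{v_r^2+c_r^2},\qquad \bar\varphi^{t+1}=(1-\gamma_t)\bar\varphi^t+\gamma_t\varphi_{(t+1)N}.\tag{2.3}
$$
We set $\Phi=\bar\varphi^T$ and $\Phi_{\max}=\max_r\varphi_r$.

**Lemma 2.1.** *For every schedule,*
$$\frac{s^2}{TN}\le\sum_r\beta_r^2\le\Phi^2\le\sum_r\beta_rc_r .$$

### 2.2 General Stepsizes

**Theorem 2.1** (Upper bound). *For every schedule, Smoothed-SGDmax is $(2L^2s/n+4L^2\Phi)$-uniformly stable. Hence*
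$$|\mathcal E_{gen}|\le \frac{2L^2s}{n}+4L^2\Phi .$$

For the converse, call a schedule *regular* if:

1. $N\ge2$ and the stepsizes are nonincreasing within each round;
2. $c_{tN}\le2c_{tN+1}$ and $pc_{tN+1}\le1/2$ for every $t$;
3. either all $\gamma_t>0$, or all $pc_r<1$.

**Theorem 2.2** (Lower bound). *Let the schedule be regular, and let $t_0<T$ satisfy $t_0N\ge n\ln(2n)$. Let $\Phi'$ and $\Phi'_{\max}$ be obtained by starting (2.3) from zero at round $t_0$. For every $D_W>0$, there are a Euclidean ball of diameter $D_W$, a convex $L$-Lipschitz loss and a distribution such that*
$$\mathcal E_{gen}\gtrsim L\,\Phi'\min\{L,\;D_W/\Phi'_{\max}\}.$$
*The expected excess population risk satisfies the same bound.*

The loss is differentiable at every queried point, so the choice of subgradients plays no role. It is also an exact adversarial loss (Remark A.1).

Let $\mathcal G$ be the supremum of $\mathcal E_{gen}$ over all dimensions, domains, initial points, losses and distributions. Call a schedule *stationary* if all rounds use the same stepsizes and the same $\gamma>0$.

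**Theorem 2.3** (Tight generalization gap). *For a stationary regular schedule with $T\ge2$ and $TN\ge2n\ln(2n)$,*
$$\mathcal G\asymp L^2\Big(\frac sn+\Phi\Big).$$

The standard lower bound for non-smooth SGD pushes the iterate in a new orthogonal direction at each step [6]. Averaging damps such pushes, and this approach gives only $(\sum_r\beta_r^2)^{1/2}$. Our construction undoes each large push at the next step. While the push is present, convexity permits an additional small gradient in one fixed direction. These small gradients add up linearly and survive the averaging.

### 2.3 The Harmonic Stepsize

We now evaluate $\Phi$ for the stepsizes in [1, Thm. 2.3]. In our indexing these are $c_{tN+k}=1/(p(k+1))$. Let $\alpha_t=\alpha\le1/p$ and $N\ge2$, and put
$$s=T\alpha,\qquad q=ps,\qquad\Lambda=\ln\min\{N,2+q\},\qquad N_{\rm eff}=N(2+q)/\Lambda .$$

**Theorem 2.4.** *For these stepsizes,*
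$$|\mathcal E_{gen}|\le\frac{2L^2s}{n}+\frac{64L^2s}{\sqrt{N_{\rm eff}}}.$$
*If $T\ge2$ and $TN\ge2n\ln(2n)$, then for every $D_W$ some instance on a ball of diameter $D_W$ has*
$$\mathcal E_{gen}\gtrsim\min\Big\{\frac{L^2s}{\sqrt{N_{\rm eff}}},\;LD_W\min\{1,q\}\Big\},$$
*and $\mathcal G\asymp L^2s\,(1/n+1/\sqrt{N_{\rm eff}})$.*

**Interpretation of Number of Steps.** In this range, $\mathcal G\lesssim L^2s/n$ holds if and only if $N_{\rm eff}\gtrsim n^2$. Take $T=n$ and $\alpha=1/\sqrt n$, which gives the horizon $\sqrt n$ recommended in [1].

- For $p\asymp1$, the threshold is $N\asymp n^{3/2}\ln n$.
- For $p=\sqrt n/2$, the largest value allowed in [1], the threshold is $N\asymp n\ln n$.

Thus $n^2$ inner steps are unnecessary in both cases, but one epoch is insufficient.

Changing the schedule removes the logarithm. For the stepsizes $c_{tN+k}=2/(p(k+2))$ of [16], a telescoping product gives $\beta_{tN+k}=2\alpha(k+1)/(N(N+1))$. Lemma 2.1 then yields $\Phi\le2s/\sqrt{qN}$. In the second case above, one epoch per round now gives $\mathcal E_{gen}\lesssim L^2s/n$.

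## 3 The Stepsizes Used in Experiments

The experiments of [1] keep the inner stepsize constant for many epochs at a time. Theorems 2.1 and 2.2 cover such piecewise constant schedules. A single constant piece has a closed form.

**Theorem 3.1.** *Let $c_r=c$ with $pc\le1/2$, and let $\gamma_t=\gamma$. Then*
$$|\mathcal E_{gen}|\le \frac{2L^2s}{n}+4L^2\sqrt{cs}.$$
*Suppose also that $\gamma T\ge1$, $T,N\ge2$ and $TN\ge2n\ln(2n)$. Then for every $D_W$ some instance on a ball of diameter $D_W$ has*
$$\mathcal E_{gen}\gtrsim\min\{L^2\sqrt{cs},\;LD_W\},$$
*and $\mathcal G\asymp L^2(s/n+\sqrt{cs})$.*

The parameters $p,\gamma,N$ enter only through $s$. Plain SGDmax with stepsize $c$, stopped at horizon $s$, has the same floor.

For example, fix $c$, $p>0$, $\alpha$ and $T$ as in the theorem, and let $N=n^2$. As $n\to\infty$ we have $s\to T\alpha$, and the worst-case gap remains $\gtrsim\min\{L^2\sqrt{cT\alpha},LD_W\}$.

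## 4 Conclusion

A scalar recursion determines the worst-case error floor of Smoothed-SGDmax up to universal constants. It gives the number of inner steps required, and it shows that smoothing does not lower the floor at a fixed horizon and gradient budget.

These are worst-case results for convex losses, and they do not contradict the gains on neural networks reported in [1]. Our hard instances use some exponentially small coefficients. We have not determined the gap when $TN<2n\ln(2n)$.

## A Proof of Theorems

### A.1 Proof of Lemma 2.1

The first inequality is Cauchy–Schwarz.

For the second, run (2.2) with orthonormal vectors as inputs. Each input is orthogonal to all earlier iterates. By the triangle inequality and induction, $\|y_r\|\le\varphi_r$ and $\|\bar y^t\|\le\bar\varphi^t$. Finally, $\|\bar y^T\|^2=\sum_r\beta_r^2$.

For the third, convexity of the square gives
$$\varphi_{r+1}^2\le(1-pc_r)\varphi_r^2+pc_r(\bar\varphi^t)^2+c_r^2,\qquad(\bar\varphi^{t+1})^2\le(1-\gamma_t)(\bar\varphi^t)^2+\gamma_t\varphi_{(t+1)N}^2 .$$
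Hence $\varphi_r^2$ and $(\bar\varphi^t)^2$ are bounded by the response to the input $\kappa_r=c_r$. □

### A.2 Proof of Theorem 2.1

First, $p\|w_r-u^t\|\le L$ throughout. Indeed, since $u^t\in W$,
$$\|w_{r+1}-u^t\|\le(1-pc_r)\|w_r-u^t\|+c_rL,$$
and an outer step multiplies $w-u$ by $1-\gamma_t$.

Run the algorithm on two neighboring datasets with the same random indices. Let $d_r$, $\delta^t$ and $\Delta_r$ be the differences between the inner iterates, the anchors and the subgradients of the two runs. Put $V=(1-pc_r)d_r+pc_r\delta^t$. Then $\|\Delta_r\|\le2L$ and $\|V-d_r\|=pc_r\|d_r-\delta^t\|\le2c_rL$. Projection is nonexpansive, so
$$\|d_{r+1}\|^2\le\|V-c_r\Delta_r\|^2\le\|V\|^2-2c_r\langle\Delta_r,d_r\rangle+12c_r^2L^2 .$$

If a shared example is drawn, then $\langle\Delta_r,d_r\rangle\ge0$ by convexity. The differing example is drawn with probability $1/n$, independently of the past. In that case $-\langle\Delta_r,d_r\rangle\le2L(\|V\|+2c_rL)$. Writing $[X]=(\mathbb E\|X\|^2)^{1/2}$ and using $n\ge2$, we obtain
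$$[d_{r+1}]^2\le\big([V]+2c_rL/n\big)^2+16c_r^2L^2.\tag{A.1}$$

Let $\sigma_r,\bar\sigma^t$ be the response to $\kappa\equiv1$. We claim that
$$[d_r]\le\frac{2L}n\sigma_r+4L\varphi_r,\qquad[\delta^t]\le\frac{2L}n\bar\sigma^t+4L\bar\varphi^t .$$
Outer steps preserve the claim by Minkowski's inequality. For an inner step, the claim gives $[V]+2c_rL/n\le\frac{2L}n\sigma_{r+1}+4Lv_r$. By (A.1) and the triangle inequality in $\mathbb R^2$,
$$[d_{r+1}]\le\frac{2L}n\sigma_{r+1}+4L\sqrt{v_r^2+c_r^2},$$
which completes the induction. Thus $\mathbb E\|\delta^T\|\le2Ls/n+4L\Phi$. Multiply by $L$ and apply Theorem C.1. □

### A.3 Proof of Theorem 2.2

The following lemma converts a scalar input into a learning problem.

**Lemma A.1.** *Let the schedule be regular and let $r_0=t_0N\ge n\ln(2n)$. Let $\kappa_r\in[0,1]$ be an input whose support $I$ consists of steps $r>r_0$ that are not multiples of $N$. Suppose its response satisfies $\bar y:=\bar y^T>0$ and*
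$$\kappa_ry_r\le c_r/4\quad\text{for all }r.\tag{A.2}$$
*Let $Y\ge\max\{\max_ry_r,\max_{r\in I}c_r\}$. Then, on some ball of diameter $D_W$, there is an instance whose generalization gap and expected excess risk are both at least*
$$\frac{L\bar y}{160}\min\{L,D_W/Y\}.$$

*Proof.* Put $\lambda=\frac14\min\{L,D_W/Y\}$. We first choose a small $\varepsilon\in(0,1)$, and then a much smaller $\zeta>0$. In this proof, the constants in $\mathcal O(\cdot)$ may depend on all parameters except $\varepsilon$, $\zeta$ and the random draws. Let $c_{\min},c_{\max}$ be the smallest and largest stepsizes.

**Step 1: Coordinates.** Let $z$ be uniform on $\{1,\dots,n^2\}$. The letters $A,B$ range over subsets of this set with at most $n$ elements.

Choose a prime $P>\max\{n^2,2nY/\bar y\}$. The *codeword* of $A$ is the indicator of the graph of $\prod_{z\in A}(X-z)$ in $\mathbb F_P^2$, scaled to unit length. Distinct polynomials of degree at most $n$ agree at no more than $n$ points. Hence distinct codewords have inner product in $[0,\theta]$, where
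$$\theta=n/P<\bar y/(2Y)\le1/2 .$$

The parameter space is the orthogonal sum of the following blocks:

- a memory block with coordinates $\mu_1,\dots,\mu_{n^2}$;
- a drift block, containing a copy $f^A$ of each codeword;
- for each $1\le j<TN$, a clock block containing unit vectors $e_j^A$. For $j\le r_0$ the block is one-dimensional and $e_j^A$ does not depend on $A$. For $j>r_0$, the vector $e_j^A$ is a copy of the codeword of $A$.

Let $W$ be the ball of radius $D_W/2$ around $w_0=u^0=0$.

While the projection is inactive, (2.1) gives $w_r=-\sum_{j<r}H_{rj}g_j$ with deterministic coefficients $H_{rj}$. These satisfy $0<H_{rj}\le c_j$. The upper bound holds because later operations take convex combinations. For positivity, note that $pc_r<1$ except possibly at the first step of a round. If such an exception occurs, regularity gives $\gamma_t>0$ for all $t$, so the anchor carries a positive coefficient. Put $\nu=\frac\zeta2\min_{j<r_0}H_{r_0j}$.

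**Step 2: The loss.** For $1\le j<TN$, set
$$(a_j,b_j)=\begin{cases}\big(\lambda c_j/c_{j-1},\ \lambda(1-pc_j)\big),&j\in I,\\ \big(\lambda\varepsilon^{TN-j},\ \lambda\varepsilon^{TN-j}\big),&j\notin I.\end{cases}$$
By regularity these numbers lie in $(0,\lambda]$, and $b_j\ge\lambda/2$ for $j\in I$. Terms involving $e_0^A$ or $e_{TN}^A$ are read as zero. For $0\le j<TN$, define
$$\ell_j^A(w)=\big\langle b_je_j^A-a_{j+1}e_{j+1}^A-\lambda\kappa_j\mathbf 1_{|A|=n}f^A,\;w\big\rangle+\zeta\mathbf 1_{j=0}+\zeta\mathbf 1_{j=r_0}\sum_{z\in A}(\mu_z-\nu).$$
For $j<r_0$ this function does not depend on $A$. The loss is
$$h(w;z)=\max\Big\{0,\max_{j,A}\ell_j^A(w)\Big\}-\zeta\mu_z+\frac L2\max_{B\not\ni z}\Big(\langle f^B,w\rangle-\frac{\lambda\bar y}2\Big)_+ .\tag{A.3}$$
It is convex. Its Lipschitz constant is at most $\sqrt3\lambda+\zeta(\sqrt n+1)+L/2$, which is at most $L$ for small $\zeta$. We call the last term the penalty.

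**Step 3: The trajectory.** From now on, let $A$ be the set of examples drawn before step $r_0$. We prove by induction that at every step $r$:

- $\ell_r^A$ is the unique active affine function in the first maximum of (A.3);
- the penalty of the drawn example vanishes near $w_r$;
- the projection is inactive.

Suppose the gradients before step $r$ are as claimed. Before projection, the next iterate is
$$w_r=\sum_jx_je_j^A+\lambda y_r\mathbf 1_{|A|=n}f^A+\mu,\qquad\|\mu\|=\mathcal O(\zeta).$$
Here $x_j=0$ for $j>r$, and $x_r=c_{r-1}a_r$.

If $j<r$ and $j\notin I$, then $|x_j|=a_j|H_{r,j-1}-H_{rj}|\le c_{\max}a_j$.

If $j<r$ and $j\in I$, then $x_j=0$. Indeed, $j$ is not a multiple of $N$, so $w_j$ does not enter the anchor. Step $j$ then changes the coefficient $\lambda c_j$ to $(1-pc_j)\lambda c_j-c_jb_j=0$.

Consequently $\|w_r\|\le\sqrt2\lambda Y+\mathcal O(\varepsilon+\zeta)<D_W/2$, so the projection is inactive. This also holds for $r=TN$.

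At $r=0$, the function $\ell_0^A$ equals $\zeta$ and all other pieces are nonpositive. For $1\le r<TN$, put
$$Q_r=b_rx_r\ge\tfrac12\lambda^2c_{\min}\varepsilon^{2(TN-r)} .$$
For $r\in I$ we have $Q_r\ge\lambda^2c_r/2$, and for $r\notin I$ we have $\kappa_r=0$. In both cases (A.2) gives
$$\ell_r^A(w_r)\ge Q_r/2-\mathcal O(\zeta).$$

We compare this value with the other pieces. All drift contributions are nonpositive, because codewords have nonnegative inner products.

- If $j\ne r$, the coefficient $x_r$ can only contribute a nonpositive amount. Hence, for every $B$, we have $\ell_j^B(w_r)\le2c_{\max}\lambda^2\varepsilon^{2(TN-r+1)}+\mathcal O(\zeta)$.
- If $j=r>r_0$ and $B\ne A$, then $\ell_r^B(w_r)\le\theta Q_r$, where $\theta<1/2$.
- If $j=r=r_0$, the values for different $B$ differ only in $\zeta\sum_{z\in B}(\mu_z-\nu)$. At this step $\mu_z\ge2\nu$ for $z\in A$ and $\mu_z=0$ otherwise. Thus $B=A$ is the unique maximizer.

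Taking $\varepsilon^2<c_{\min}/(8c_{\max})$ and then $\zeta$ small makes $\ell_r^A(w_r)$ positive and uniquely maximal.

It remains to check the penalty. If $r\le r_0$ or $|A|<n$, the drift block is zero. If $|A|=n$, then $A$ contains every training example. So $B\not\ni z$ implies $B\ne A$, and
$$\langle f^B,w_r\rangle\le\theta\lambda Y<\lambda\bar y/2 .$$
This completes the induction.

**Step 4: The gap.** The training examples are distinct with probability at least $1/2$. Independently, all $n$ indices are drawn before step $r_0$ with probability at least $1-ne^{-r_0/n}\ge1/2$. Hence $\Pr(|A|=n)\ge1/4$.

On this event, the drift block of $u^T$ is $\lambda\bar yf^A$. Every training example has zero penalty. A fresh example lies outside $A$ with probability $1-1/n\ge1/2$, and then has penalty at least $L\lambda\bar y/4$. Outside this event all penalties vanish.

The first term of (A.3) does not depend on $z$, and the second is $\mathcal O(\zeta^2)$. Therefore
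$$\mathcal E_{gen}\ge L\lambda\bar y/32-\mathcal O(\zeta^2)\ge L\lambda\bar y/40 .$$
The first term of (A.3) is nonnegative and $R_{\mathcal D}(0)=\zeta$. So the same bound holds for the excess risk when $\zeta$ is small. □

*Proof of Theorem 2.2.* We may assume $\Phi'>0$. Let $\varphi_r,v_r$ denote the recursion started at round $t_0$. For $r\ge r_0$, write
$$\varphi_{r+1}=v_r+c_r\chi_r,\qquad\chi_r=\frac{c_r}{v_r+\varphi_{r+1}}\in(0,1].$$
Thus $\varphi$ is the response to $\chi$, and $\Phi'=\sum_{r\ge r_0}\beta_r\chi_r$.

Set $\kappa_r=\chi_r/2$ if $r>r_0$ and $N\nmid r$, and $\kappa_r=0$ otherwise. Then $y_r\le\varphi_r/2$. On the support of $\kappa$ we have $v_r\ge\varphi_r/2$, so $\chi_r\varphi_r\le c_r$. This proves (A.2). Since $c_r\le\varphi_{r+1}$, we may take $Y=\Phi'_{\max}$.

It remains to account for the omitted steps. Let $r$ be the first step of a round. Regularity gives
$$\beta_r=\frac{c_r(1-pc_{r+1})}{c_{r+1}}\,\beta_{r+1}\le2\beta_{r+1}.$$
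Also $v_{r+1}\le\varphi_{r+1}+pc_r\bar\varphi^t\le2\varphi_{r+1}$ and $c_{r+1}\le c_r\le\varphi_{r+1}$. Hence $\varphi_{r+2}\le\sqrt5\,\varphi_{r+1}$, and
$$\chi_r\le\frac{2c_{r+1}}{\varphi_{r+1}}\le2(2+\sqrt5)\chi_{r+1}.$$
So $\beta_r\chi_r\le17\beta_{r+1}\chi_{r+1}$, which gives $\bar y\ge\Phi'/36$. Apply Lemma A.1. □

**Remark A.1.** The loss (A.3) is a maximum of finitely many affine functions $\langle\xi,w\rangle+b$ with $\|\xi\|\le L$. For large $M$, the convex hull $C_z$ of the vectors $(\xi,b/M)$ lies in the ball of radius $2L$. Regard $z$ as the label of the input $x=0$, and define
$$g(w;x,z)=\big\langle(w,M),\,P_{C_z}(2Lx/\epsilon)\big\rangle .$$
Then $h(w;z)=\max_{\|x\|\le\epsilon}g(w;x,z)$. The standard loss $g$ is affine in $w$, and $\nabla_wg$ is $(2L/\epsilon)$-Lipschitz in $x$.

With the smallest admissible prime $P$, the dimension is polynomial in $n$, $TN$ and $Y/\bar y$. The last ratio is bounded in Theorem 3.1, and in Theorem 2.4 when $q\ge1$.

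### A.4 Proof of Theorem 2.3

The upper bound is Theorem 2.1.

For the term $s/n$, take $h(w;z)=-Lzw$ with $z$ a uniform sign. Start at $0$ on an interval large enough that no projection occurs. If $\bar z$ is the sample mean, then $\mathbb E[u^T\mid S]=Ls\bar z$. Therefore $\mathcal E_{gen}=L\,\mathbb E[\bar zu^T]=L^2s/n$.

For the term $\Phi$, apply Theorem 2.2 with $t_0=\lceil T/2\rceil$ and $D_W$ large. By stationarity $\Phi'=\bar\varphi^{T_1}$, where $T_1=\lfloor T/2\rfloor$. It suffices to show
$$\Phi\le36\,\Phi'.\tag{A.4}$$

Let $\psi_t=\varphi_{tN}$. One round of (2.3) is a monotone map of the pair $(\psi,\bar\varphi)$. Since we start at zero, $\psi_t$ is nondecreasing and $\bar\varphi^t\le\psi_t$. Adding $a\ge0$ to both arguments of this map increases each output by at most $a$. Hence $\psi_{t+t'}\le\psi_t+\psi_{t'}$.

The function $\rho(t)=1-(1-\gamma)^t$ is also nondecreasing and subadditive. Let $j=\lceil T_1/2\rceil$, so that $T\le6j$. Using $\bar\varphi^t=\gamma\sum_{i=1}^t(1-\gamma)^{t-i}\psi_i$, we get
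$$\Phi\le\rho(T)\psi_T\le36\rho(j)\psi_j\le36\bar\varphi^{T_1}.$$
The last inequality keeps only the final $j$ terms of the sum for $\bar\varphi^{T_1}$. □

### A.5 Proof of Theorem 2.4

**Upper bound.** Here $\gamma=\alpha p$ and $q=\gamma T$. Fix a round $t$, and put $U_t=p\bar\varphi^t$ and $X_k=kp\,\varphi_{tN+k}$. Then (2.3) becomes
$$X_0=0,\qquad X_{k+1}=\sqrt{(X_k+U_t)^2+1}.$$
Thus $X_k\ge\max\{kU_t,\sqrt k\}$ and $X_{k+1}-X_k-U_t\le1/X_{k+1}$. Summing over $k$ gives
$$U_{t+1}-U_t\le\gamma F(U_t),\qquad F(x)=\frac1N\sum_{k=1}^N\min\Big\{\frac1{kx},\frac1{\sqrt k}\Big\}\le\frac2{\sqrt N}.$$
If $q\le1$, this already gives $\Phi\le2s/\sqrt N\le5s/\sqrt{N_{\rm eff}}$.

If $q\ge1$, let $x=\sqrt{q\Lambda/N}$. The function $F$ is nonincreasing. Considering the last $t$ with $U_t\le x$, we obtain
$$U_T\le x+2/\sqrt N+qF(x).$$
Splitting the sum at $k=N/q$ gives
$$NxF(x)\le2x\sqrt{N/q}+1+\ln\min\{q,N\}\le(1+\sqrt\Lambda)^2 .$$
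Since $\Lambda\ge\ln2$,
$$U_T\le x\big(1+2\Lambda^{-1/2}+(1+\Lambda^{-1/2})^2\big)\le9x .$$
Therefore $\Phi\le9s\sqrt{\Lambda/(qN)}\le16s/\sqrt{N_{\rm eff}}$. Apply Theorem 2.1.

**Lower bound.** We use Lemma A.1 directly, in order to keep the iterates in a small ball. Put
$$k_0=\lceil Ne^{-\Lambda}\rceil,\qquad H=\sum_{k=k_0}^{N-1}\frac1k,\qquad Y=\frac1p\max\Big\{\frac1{\sqrt{k_0}},\sqrt{\frac{qH}N}\Big\}.$$
Since $2\le e^\Lambda\le N$, we have $\max\{3/2,e^\Lambda/2\}\le N/k_0\le2+q$. In particular $(N/k_0)^3\ge e^\Lambda$. It follows that
$$H\ge\ln(N/k_0)\ge\max\{1/3,\Lambda/3\},\qquad p^2NY^2\le3(2+q)H .\tag{A.5}$$

In each of the last $T_1=\lfloor T/2\rfloor$ rounds, set $\kappa_{tN+k}=1/(8pkY)$ for $k_0\le k<N$. Set all other inputs to zero. Then $\kappa_r\le1$ and $\kappa_r/p\le Y/8$. On the support we also have $c_r\le Y$.

For $1\le k\le N$, the response is $y_{tN+k}=\bar y^t+\frac1{pk}\sum_{i<k}\kappa_{tN+i}$. Hence
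$$\bar y=\frac{T_1}T\cdot\frac{qH}{8p^2NY}\le\frac Y{16},\qquad y_r\le\bar y+\frac Y8\le Y .$$
On the support, $\kappa_ry_r\le1/(8pk)\le c_r/4$, so (A.2) holds. Since $T_1\ge T/3$, (A.5) gives
$$\bar y\ge\frac s{72\sqrt{N_{\rm eff}}},\qquad\frac{\bar y}Y\ge\frac q{72(2+q)} .$$
Lemma A.1 proves the lower bound. The linear instance of Appendix A.4 supplies the term $s/n$ in $\mathcal G$. □

### A.6 Proof of Theorem 3.1

Lemma 2.1 gives $\Phi^2\le cs$, so the upper bound follows from Theorem 2.1.

For the lower bound, let $\sigma$ be the response to $\kappa\equiv1$. We first show that $\sigma_r\le3s$. By induction $p(\sigma_r-\bar\sigma^t)\le1$, so $\sigma_r-\bar\sigma^t$ is nondecreasing within each round. Let $\eta_{t+1}=\sigma_{(t+1)N}-\bar\sigma^t$ and $\eta_0=0$. Then
$$\eta_{t+1}=(1-\gamma)(1-pc)^N\eta_t+c\sum_{k<N}(1-pc)^k .$$
This sequence is nondecreasing and concave. Hence $s=\gamma\sum_{t=1}^T\eta_t\ge\gamma T\eta_T/2\ge\eta_T/2$, and $\sigma_r\le s+\eta_T\le3s$.

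By Appendix A.1, $\varphi_r^2\le c\sigma_r$, so $\Phi_{\max}\le\sqrt{3cs}$. As in Appendix A.3,
$$\Phi=\sum_r\frac{\beta_rc}{v_r+\varphi_{r+1}}\ge\frac{cs}{2\Phi_{\max}}\ge\sqrt{cs/12}.$$
Apply Theorem 2.2 with $t_0=\lceil T/2\rceil$, using (A.4) and $\Phi'_{\max}\le\Phi_{\max}$. The formula for $\mathcal G$ follows from Theorem 2.3. □

## B Related Work

**Stability of Adversarial Training.** The floor in the stability of SGDmax was studied in [3, 4]. The closest upper bound is that of [2]. If every inner problem is solved to distance $\varepsilon_{\rm in}$, it bounds the gap by $L(2L/n+2p\varepsilon_{\rm in})\sum_t\alpha_t$. Harmonic SGD has $\varepsilon_{\rm in}$ of order $L/(p\sqrt N)$, which gives a floor of $L^2s/\sqrt N$. Theorem 2.4 improves this by the factor $\sqrt{(2+q)/\Lambda}$ and shows that no further improvement is possible. The related two-loop method Lookahead has been analyzed for smooth losses [15].

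**Non-smooth SGD.** Bassily et al. [6] determined the argument stability of plain SGD. Our inequality (A.1) adapts their monotonicity argument. The stepsizes $1/(pk)$ are known to cost a logarithmic factor in optimization error [17]. The logarithm in Theorem 2.4 concerns generalization, and it depends on $\min\{N,2+q\}$.

**Generalization Lower Bounds.** Lower bounds for gradient descent, including a regularized version, appear in [8]. The closest lower bound to ours is that of [12] for multi-pass SGD. The penalty in (A.3) is of Feldman's type [9]. Storing the sample in the iterate and decoding it follows [10, 11, 12, 13]. Our addition is the drift sustained by clock coordinates that are erased at the next step, together with its match to (2.3). Some burn-in condition is natural, since $n$ steps of with-replacement SGD generalize under suitable averaging [14].

## C Preliminaries: Stability and Generalization Gap

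For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, write $R_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}h(w;z)$ and $R_S(w)=\frac1n\sum_ih(w;z_i)$. The generalization gap is
$$\mathcal E_{gen}=\mathbb E\big[R_{\mathcal D}(u^T)-R_S(u^T)\big].$$
The excess population risk is $R_{\mathcal D}(u^T)-\min_WR_{\mathcal D}$.

An algorithm $\mathcal A$ is $\varepsilon$-uniformly stable if $\sup_z\mathbb E_{\mathcal A}[h(\mathcal A(S);z)-h(\mathcal A(S');z)]\le\varepsilon$ whenever $S$ and $S'$ differ in one example.

**Theorem C.1** ([7]). *An $\varepsilon$-uniformly stable algorithm satisfies $|\mathcal E_{gen}|\le\varepsilon$.*

## D Further Comparison with Existing Algorithms

We compare algorithms at the same horizon, because the horizon limits the training accuracy. On a ball of radius $R$ centered at $u^0$, a linear loss of slope $R/(2s)\le L$ moves the output by at most $R/2$. Its optimization gap is therefore at least $R^2/(4s)$. Below we assume $T,N\ge2$ and $TN\ge2n\ln(2n)$.

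**SGDmax.** This is the case $p=0$, $\gamma=1$ and $c=s/(TN)$. It has $\Phi=s/\sqrt{TN}$, the smallest value that Lemma 2.1 permits. By Theorem 2.3, no stationary regular schedule improves on its worst-case gap by more than a universal constant. For $q\ge1$, the floor of the harmonic schedule is larger by a factor of order $\sqrt{\Lambda/(\alpha p)}$.

**Weight Decay.** Take $u^0=0$, a constant stepsize with $pc\le1/2$, and $\gamma_t=0$ except for $\gamma_{T-1}=1$. Then
$$s=c\sum_{j<TN}(1-pc)^j,\qquad\Phi^2=c^2\sum_{j<TN}(1-pc)^{2j}\in[cs/2,\,cs].$$
For $t_0=\lceil T/2\rceil$ we have $\Phi'_{\max}=\Phi'\ge\Phi/\sqrt3$. By Theorems 2.1 and 2.2, the floor is of order $L^2\sqrt{cs}$.

**Stochastic Weight Averaging.** Appendix E of [1] proposes that letting $p\to0$ with $\gamma=\alpha p$ fixed yields an optimal bound for SWA. In this limit the bound $T\alpha/n$ diverges, but Theorem 3.1 applies directly at $p=0$. For $\gamma T\ge1$, Appendix A.6 gives $cTN/3\le s\le cTN$. Hence
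$$\mathcal G\asymp L^2s\Big(\frac1n+\frac1{\sqrt{TN}}\Big).$$
With a constant stepsize, SWA therefore attains the rate $s/n$ exactly when $TN\gtrsim n^2$, the same budget that plain SGDmax needs.
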